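\documentclass[11pt]{article}
\usepackage[a4paper, body={16cm,23.7cm}]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\textbf{Majority Voting over Redistribution with Needs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study majority voting over redistribution rules when agents differ in income and needs. Incomes are exogenous, a rule is a continuous tax schedule whose revenue is returned in equal shares, and agents choose from a compact family of rules of any dimension. We characterize the convex families that have a majority winner in every finite society. They are exactly those in which some rule is always a first choice of at least half of the agents. Equivalently, the metric that the family induces on types is a real tree and, on each finite set of types, every rule is a common baseline plus an average of distance functions. We also characterize the families, convex or not, that never generate majority cycles: they satisfy single crossing along a tree. Finally, a convex, cycle-free or smooth family containing \textit{laissez faire} and \textit{full redistribution} always has a winner only if all its rules ignore needs.
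\end{abstract}

\section{Introduction}

Whether a society can agree on taxes and transfers by majority rule depends on the options it is offered. If every division of aggregate income is admissible, majorities cycle (Hamada, 1973). If only linear income taxes are admissible or, more generally, if preferences over the options are single crossing, the median voter prevails (Romer, 1975; Roberts, 1977; Gans and Smart, 1996). Between these poles, the literature has mostly examined one family of schedules at a time.\footnote{See, for instance, Marhuenda and Ortu\~{n}o-Ort\'{\i}n (1995), Hindriks (2001), De Donder and Hindriks (2004), and the survey by Berliant and Boyer (2022).}

Mart\'{\i}nez and Moreno-Ternero (2024) raise the issue for agents who differ in both income and needs. Their axioms single out the linear combinations of three rules: \textit{laissez faire}, \textit{full redistribution}, and \textit{need-adjusted full redistribution}. They show that the convex combinations of any two of these have a \textit{majority voting equilibrium}, that is, a majority winner in every problem, and that one of the two extremes always wins. They also note that the whole family has no such equilibrium. This leaves two questions. Which families do have one? And could some well-chosen family, perhaps nonlinear, let a society vote both on how much to redistribute and on how much needs should count?

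We address these questions in their model, where incomes are exogenous. A rule is given by a continuous tax schedule, whose revenue is returned in equal shares. A family is any compact set of such rules, and may be infinite dimensional. Each family defines a distance between two types of agents, which measures how much the vote can alter the gap between their final incomes. We call the resulting metric space the \textit{conflict space}.

Our main result (Theorem 1) characterizes the convex families that have a majority voting equilibrium. These are the families that contain all compromises among their members. Such a family has an equilibrium if and only if, in each problem, some rule is a first choice of at least half of the agents. This happens if and only if the conflict space is a real tree and the rules satisfy an explicit inequality at each of its points. A winner can then be described: it picks an agent at a leaf of the tree and treats her as badly, relative to everyone else, as the family permits. We assume no order on types. The tree is a consequence of the existence of winners.

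We then drop convexity. A family never generates majority cycles if and only if its conflict space is a real tree along which the difference between any two rules is monotone (Theorem 2). Thus, in this model, single crossing is necessary as well as sufficient, once the line is replaced by a tree. For smooth families we also obtain a local condition that is necessary for an equilibrium, whether or not cycles occur (Theorem 3).

We draw two sets of consequences.

First, we answer the second question in the negative for convex, cycle-free and smooth families. If such a family has an equilibrium and contains laissez faire and full redistribution, then none of its rules depends on needs. If it contains laissez faire and need-adjusted full redistribution, then all its taxes depend only on income net of needs (Proposition 1).

Second, we study progressivity. A convex family of analytic schedules has an equilibrium only if one of two fixed rules always wins, according to a comparison between a median and a mean (Proposition 2). A convex family that contains laissez faire and full redistribution, and has marginal tax rates between zero and one, has an equilibrium exactly when all its taxes are concave functions of income (Proposition 3).

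Section 2 sets out the model and Section 3 states the characterizations. Sections 4 and 5 deal with needs and progressivity, respectively. Section 6 gives two examples. Section 7 discusses related work and the limits of the analysis. The proofs are in the Appendix.

\section{The model}

An agent's \textbf{type} is a pair $x=(y,z)\in X=\R\times\R_+$, made of her income and her need. A \textbf{problem} is a list $(x_1,\dots,x_n)$ of types, of any finite length. Its aggregate income is $Y=\sum_i y_i$.

A \textbf{schedule} is a continuous function $f:X\to\R$. An agent of type $(y,z)$ pays the \textbf{tax} $y-f(y,z)$, and the proceeds are shared equally. This defines the \textbf{rule}
$$
R^f_i(x_1,\dots,x_n)=f(x_i)+\frac1n\Big(Y-\sum_{j=1}^n f(x_j)\Big).
$$
Adding a constant to $f$ does not alter the rule, so we normalize $f(o)=0$ at $o=(0,0)$.\footnote{These are precisely the continuous budget-balanced rules for which the gap between the final incomes of two agents is a function $\Delta(x,x')$ of their own types only. Indeed, three-agent problems give $\Delta(x,x')=\Delta(x,o)-\Delta(x',o)$, and we can take $f=\Delta(\cdot,o)$.} \textbf{Laissez faire}, \textbf{full redistribution} and \textbf{need-adjusted full redistribution} correspond to $f=y$, $f=0$ and $f=z$. The rules characterized by Mart\'{\i}nez and Moreno-Ternero (2024) correspond to the linear schedules.

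A \textbf{family} is a nonempty set $\F$ of schedules that is compact for uniform convergence on bounded sets. It is \textbf{convex} if it contains the convex combinations of its members. It is \textbf{smooth} if its schedules are continuously differentiable and it is also compact for uniform convergence of gradients on bounded sets.

Fix a family and a problem. A schedule is a \textbf{favorite} of an agent if it maximizes her final income within $\F$. We say that $g$ \textbf{beats} $f$ if $R^g_i>R^f_i$ for more than $n/2$ agents. A \textbf{majority winner} is a member of $\F$ that no member of $\F$ beats. We consider two properties of families.

\textbf{Majority voting equilibrium}. Each problem has a majority winner.

\textbf{Acyclicity}. In no problem are there $f_1,\dots,f_k\in\F$ such that each beats the next and $f_k$ beats $f_1$.

We now describe the geometry of a family. Under $R^f$, the gap between agents of types $x$ and $x'$ is $f(x)-f(x')$. Let
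$$
D(x,x')=\max_{f\in\F}\,[f(x)-f(x')],\qquad d(x,x')=\tfrac12\,[D(x,x')+D(x',x)].
$$
Thus $2d(x,x')$ is the length of the range of that gap, and $d$ is a pseudometric. Types at distance zero rank the rules in the same way in every problem.

\textbf{Conflict space}. The metric space $S$ obtained from $(X,d)$ by identifying types at distance zero.

We use the same symbol for a type and for its point in $S$. The \textbf{advantage} that $f$ gives $p$ over $x$ is the excess of their gap over its smallest possible value. If $d(p,x)>0$, we also consider the \textbf{relative advantage}. They are, respectively,
$$
A_f(p,x)=f(p)-f(x)+D(x,p),\qquad \theta_f(p,x)=\frac{A_f(p,x)}{2d(p,x)}.
$$
Both are affine in $f$ and depend only on the points of $S$, as does the difference of any two schedules in $\F$. We have $\theta_f(p,x)\in[0,1]$ and $\theta_f(p,x)+\theta_f(x,p)=1$. The values $0$ and $1$ are attained in $\F$. The \textbf{baseline} of the family is
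$$
b(x)=\tfrac12\Big[\max_{f\in\F}f(x)+\min_{f\in\F}f(x)\Big].
$$

An \textbf{arc} is a homeomorphic image of $[0,1]$. A metric space is a \textbf{real tree} if any two distinct points $x,x'$ are joined by a unique arc, and this arc, the \textbf{segment} $[x,x']$, is isometric to an interval. The \textbf{branches} at a point $p$ are the connected components of the complement of $p$.\footnote{We use the following elementary facts about real trees (e.g., Evans, 2008, Ch.~3). Branches are open. Two points lie in different branches at $p$ exactly when $p$ is interior to the segment joining them. The segments joining three points have a common point. If no point has three branches, the tree is isometric to an interval.} The segments joining finitely many points form a finite tree, whose \textbf{vertices} are those points and the points where it forks. A \textbf{median} of a problem is a vertex $m$ of the tree spanned by the agents such that no branch at $m$ contains more than half of them. Any vertex that minimizes the sum of distances to the agents is a median.

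The last property applies when $S$ is a real tree. It says that no type can be favored too much in several directions at once.

\textbf{Limited advantage}. For each $f\in\F$, each $p\in S$, and all $x_1,\dots,x_k$ in distinct branches at $p$,
$$
\sum_{j=1}^k\theta_f(p,x_j)\le 1.
$$

\section{Characterization results}

We begin with convex families.

\begin{theorem}\label{convex}
For a convex family $\F$, the following statements are equivalent.
\begin{itemize}
\item[(a)] $\F$ has a majority voting equilibrium.
\item[(b)] In each problem, some $f\in\F$ is a favorite of at least half of the agents.
\item[(c)] The conflict space is a real tree and $\F$ satisfies limited advantage.
\item[(d)] The conflict space is a real tree and, on each finite set of types, each $f\in\F$ coincides up to a constant with $b+\sum_r\nu_r\,d(\cdot,r)$, for finitely many points $r\in S$ and weights $\nu_r\ge0$ that add up to one.
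\end{itemize}
Suppose that these statements hold, and consider a problem whose agents do not all lie at the same point of $S$. Let $m$ be a median. Among the leaves other than $m$ of the tree spanned by the agents, let $r^*$ maximize
$$
d(m,r)-\frac1n\sum_{i=1}^n d(x_i,r).
$$
Then some $f^*\in\F$ coincides up to a constant with $b+d(\cdot,r^*)$ on the agents' types, and $f^*$ is a favorite of each agent outside the branch at $m$ that contains $r^*$.
\end{theorem}

On a tree, the schedule $b+d(\cdot,r)$ makes the gap between each type $x$ and $r$ equal to its maximum $D(x,r)$. We may say that it \textit{targets} $r$. Statement (d) then says that every rule on the ballot is a mixture of targeting rules, and the last part says that a rule targeting a leaf wins.

A majority winner only has to survive each pairwise contest, and the coalition that defends it may change with the challenger. Statement (b) asks for much more, and its equivalence with (a) does not hold problem by problem. The theorem says that a convex family can guarantee the weak property only by guaranteeing the strong one. In particular, it cannot guarantee a winner by way of a compromise that few agents rank first.

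Compromises can win in families that are not convex. The next result identifies the families in which majority rule is consistent throughout.

\begin{theorem}\label{acyclic}
For a family $\F$, the following statements are equivalent.
\begin{itemize}
\item[(a)] $\F$ is acyclic.
\item[(b)] Each subfamily with three members has a majority voting equilibrium.
\item[(c)] The conflict space is a real tree and, for each pair $f,g\in\F$, the difference $f-g$ is monotone along each segment.
\end{itemize}
If they hold, then in each problem any schedule that maximizes $f(m)-\frac1n\sum_i f(x_i)$, where $m$ is a median, is a majority winner.
\end{theorem}

Statement (c) makes preferences single crossing along each segment, in every problem. If $S$ is an interval, it says that there is a single index of income and needs, and that the schedules are ordered by their marginal rates with respect to this index.

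Our third result requires neither convexity nor acyclicity, but it gives only a necessary condition.

\begin{theorem}\label{smooth}
Let $\F$ be a smooth family. If each three-agent problem has a majority winner, then, for each type $x$, the set $\{\nabla f(x):f\in\F\}$ is contained in a line.
\end{theorem}

In particular, a family of linear schedules has a majority voting equilibrium if and only if it is contained in a line. The ``if'' part holds because each agent then has one of the two extreme schedules as a favorite.

\section{Needs}

The previous results restrict the role that needs can play on a ballot.

\begin{proposition}\label{needs}
Let $\F$ be a convex, acyclic or smooth family with a majority voting equilibrium. Suppose that two of its schedules differ by a nonzero linear function $\ell(y,z)$. Then the difference between any two schedules in $\F$ is a function of $\ell$ alone. In particular:
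\begin{itemize}
\item[(a)] If $\F$ contains laissez faire and full redistribution, then no tax in $\F$ depends on needs.
\item[(b)] If $\F$ contains laissez faire and need-adjusted full redistribution, then each tax in $\F$ depends only on $y-z$.
\item[(c)] $\F$ does not contain all three rules.
\end{itemize}
\end{proposition}

Once a ballot of these kinds offers two linear rules, the rate at which needs are traded against income is no longer open to a vote. No choice of additional nonlinear rules changes this.

\section{Progressivity}

For analytic schedules, Theorem \ref{convex} takes a simple form.

\begin{proposition}\label{two}
Let $\F$ be a convex family in which no two distinct schedules differ by a constant on a nonempty open set of types (as is the case if all schedules are real analytic). Then $\F$ has a majority voting equilibrium if and only if there are $f_0,f_1\in\F$ such that, with $\iota=f_1-f_0$, each $f\in\F$ can be written as
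$$
f=f_0+\varphi_f\circ\iota,
$$
where $\varphi_f$ is a convex function on the range of $\iota$ with slopes in $[0,1]$. In that case, $f_1$ is a favorite of each agent whose index $\iota(x_i)$ is at least the mean index, and $f_0$ is a favorite of each agent whose index is at most the mean index.
\end{proposition}

Mart\'{\i}nez and Moreno-Ternero (2024) find this pattern in each of their three families, with $\iota=y$, $\iota=y-z$ and $\iota=z$. Proposition \ref{two} shows that it is the only possible pattern among convex analytic families with an equilibrium.

We say that a schedule has \textit{marginal tax rates between zero and one} if $f(\cdot,z)$ has slopes in $[0,1]$ for each $z$. The next result needs no analyticity.

\begin{proposition}\label{progressive}
Let $\F$ be a convex family that contains laissez faire and whose schedules have marginal tax rates between zero and one.
\begin{itemize}
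\item[(a)] If $\F$ contains full redistribution, it has a majority voting equilibrium if and only if each tax in $\F$ is a concave function of $y$ alone.
\item[(b)] If $\F$ contains need-adjusted full redistribution, it has a majority voting equilibrium if and only if each tax in $\F$ is a concave function of $y-z$ alone.
\end{itemize}
\end{proposition}

In these families, a single tax whose marginal rate rises somewhere is enough to produce a problem without a winner. Taxes with falling marginal rates can be added freely, and one of the two focal rules still wins.

\section{Illustration}

Trees that are not intervals do occur. Let $B_1,\dots,B_k$, with $k\ge3$, be nonzero, nonnegative and continuous functions on $X$, at most one of which is positive at each type. They are the bases of $k$ programs aimed at disjoint groups, such as the rich, the poor with high needs, and the poor with low needs. In both examples below, $S$ is a star with $k$ legs, and a type with $B_j(x)>0$ lies on leg $j$ at distance $B_j(x)/2$ from the center.

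Consider first the \textit{levies} $y-\sum_j\lambda_jB_j$, where $\lambda$ ranges over the unit simplex. The relative advantage of a point on leg $j$, or of the center, over a point farther out on leg $j$ is $\lambda_j$. It follows that limited advantage holds, so this family of dimension $k-1$ has a majority voting equilibrium. It is not acyclic, because $\frac12(B_1+B_2)-B_3$ is not monotone on a segment from leg $1$ to leg $2$.

Consider now the $k$ \textit{subsidies} $y+B_j$. Each difference $B_i-B_j$ is monotone along each segment, so this family is acyclic. But $y+B_1$ gives the center a relative advantage of one over the points of each of the other $k-1$ legs. Hence the convex hull of the family has no equilibrium. With compromises allowed, a majority can always settle who pays, but not who receives.

\section{Discussion}

Romer (1975), Roberts (1977) and Gans and Smart (1996) give sufficient conditions for an equilibrium, and Bierbrauer et al.\ (2021) prove a median voter theorem for monotonic tax reforms. These papers allow for behavioral responses. Theorems \ref{convex} and \ref{acyclic} provide converses when there are none. Hindriks (2001) finds cycles among quadratic taxes, and De Donder and Hindriks (2004) obtain winners by restricting the income distribution. The sufficiency part of Proposition \ref{two} rests on Jensen's inequality, as does the argument of Marhuenda and Ortu\~{n}o-Ort\'{\i}n (1995).

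Trees are familiar in social choice. The implication from (c) to (a) in Theorem \ref{acyclic} is the median argument of Demange (2012) and Clearwater et al.\ (2014). The winner in Theorem \ref{convex} recalls voting over the location of an obnoxious facility on a given network (Labb\'{e}, 1990). In our setting no network is given.

The closest converses we know concern a fixed domain of preferences. Puppe and Slinko (2019) show that closed Condorcet domains correspond to median graphs. Chen et al.\ (2026) characterize acyclicity for finitely many alternatives and preferences that are linear in the voter's type, and report related single-index results of Gans (2026). Here the budget constraint makes each agent's ranking depend on the whole population, so there is no fixed domain. Moreover, Theorem \ref{convex} assumes only that a winner exists, and Section 6 shows that this is compatible with cycles. Two ideas in our proofs have older sources: that mixtures of alternatives upset majority winners (Zeckhauser, 1969), and that an indifferent voter can be won over by a small amendment (Plott, 1967). The latter also underlies Theorem \ref{smooth}.

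The proofs of Theorems \ref{convex} and \ref{acyclic} use little about $X$ beyond path-connectedness. They apply unchanged to any closed convex set of types in a Euclidean space, and so cover bounded incomes or several indicators of need. They do rely on exogenous incomes and on the equal sharing of revenue. They also require a winner in all problems, so a family that fails our conditions may still have one in a particular society. Finally, we have not characterized equilibrium for families that are neither convex nor acyclic. We do not know whether their conflict space must be a tree.

\section*{Appendix}

\subsection*{Preliminaries}

Until the end of the proof of Theorem \ref{acyclic}, we subtract one fixed member of $\F$ from every schedule. This changes neither the agents' rankings nor $d$, $A_f$, $\theta_f$ or $f-b$. Afterwards $|f(x)-f(x')|\le 2d(x,x')$ for each $f\in\F$. Hence the schedules, $b$, $D$ and $A_f$ are well defined and continuous on $S$. As $\F$ is compact, it is equicontinuous, and the map from $X$ onto $S$ is continuous. Thus $S$ is a path-connected metric space, and any two of its points are joined by an arc (Willard, 1970, Section 31).

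A \textit{society} is a finite list of points of $S$, its \textit{members}, with positive weights that add up to one. We write $\bar f$ for the weighted mean of $f$. Each $x\in S$, member or not, ranks schedules by
$$
u_x(f)=f(x)-\bar f.
$$
Problems correspond to societies with rational weights, and our voting terminology extends to all societies.

\begin{lemma}\label{tree}
(i) Suppose that, for each arc in $S$ and each orientation of it, there is $f\in\F$ such that $f-g$ is nondecreasing along the arc for all $g\in\F$. Then $S$ is a real tree.

(ii) If $S$ is a real tree, then for each $f\in\F$,
\begin{align}
A_f(x,x'')&=A_f(x,x')+A_f(x',x'')\quad\text{whenever } x'\in[x,x''],\label{add}\\
A_f(x,x')&=d(x,x')+(f-b)(x)-(f-b)(x').\label{base}
\end{align}
\end{lemma}

\begin{proof}
(i) Let $f$ and $f'$ correspond to the two orientations of an arc. If $x$ precedes $x'$ in the first orientation, then $D(x',x)=f(x')-f(x)$ and $D(x,x')=f'(x)-f'(x')$. So $(f-f')/2$ maps the arc isometrically onto an interval. If two distinct arcs had the same endpoints, $S$ would contain a simple closed curve. Take distinct points $c,x,x'$ on it with $d(x,x')<d(x,c)$. The arc from $x$ to $x'$ through $c$ is not isometric to an interval, a contradiction.

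(ii) Let $x'\in[x,x'']$. The triangle inequalities for $D(x,x'')$ and $D(x'',x)$ through $x'$ add up to an equality, so both are equalities. This gives (\ref{add}). It also shows that the antisymmetric function $\beta(x,x')=\frac12[D(x,x')-D(x',x)]$ is additive along segments. Now take any $x,x'$, and let $c$ be the common point of the segments joining $o$, $x$ and $x'$. As $b=\beta(\cdot,o)$,
$$
b(x)-b(x')=\beta(x,c)+\beta(c,x')=\beta(x,x').
$$
Since $D=d+\beta$, (\ref{base}) follows.
\end{proof}

\subsection*{Proof of Theorem \ref{convex}}

In Lemmas \ref{casting} to \ref{limited}, $\F$ is convex and has a majority voting equilibrium.

Given a society and a point $t\in S$, call $f$ a \textit{$t$-winner} if it wins when $t$ holds a casting vote. That is, no $g$ is strictly preferred to $f$ by members of total weight above $1/2$, or by $t$ together with members of total weight $1/2$. The point $t$ does not enter the mean $\bar f$.

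\begin{lemma}\label{casting}
Each society has a majority winner and, for each $t\in S$, a $t$-winner.
\end{lemma}

\begin{proof}
Let weights $w^k$ on a fixed list converge to $w$, and let $f^k$ be a winner under $w^k$. Along a subsequence, $f^k$ converges to some $f\in\F$. If some points of the list strictly prefer $g$ to $f$ under $w$, they strictly prefer $g$ to $f^k$ under $w^k$ for large $k$. So their $w^k$-weight is at most $1/2$. Taking rational $w^k$ proves the first claim. For the second, add $t$ to the list with weight $1/k$, and multiply the other weights by $1-1/k$.
\end{proof}

\begin{lemma}\label{three}
In a society with three members, each of weight below $1/2$, two members have a common favorite.
\end{lemma}

\begin{proof}
Let $f$ be a winner. We may assume that it is a favorite of neither member $1$ nor member $2$. The set $V=\{(u_i(g)-u_i(f))_{i=1,2,3}:g\in\F\}$ is convex and lies in the plane $\sum_iw_iv_i=0$. None of its elements has two positive coordinates.

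Take $v,v'\in V$ with $v_1>0$ and $v'_2>0$. Then $v_3,v_3'\le0$. On the segment from $v$ to $v'$, the sets where the first and the second coordinates are positive are open, nonempty and disjoint. So some interior point of the segment has no positive coordinate, and it must be $0$. Hence $v_3=v'_3=0$, and $0$ lies strictly between $v$ and $v'$.

Let $v''\in V$. If $v''_3>0$, then $(1-\varepsilon)v+\varepsilon v''$ has two positive coordinates for small $\varepsilon>0$. If $v''_3<0$, the triangle with vertices $v,v',v''$ contains $\varepsilon(1,1,-(w_1+w_2)/w_3)$ for small $\varepsilon>0$. Both are impossible. So member $3$ is indifferent among all schedules, and shares a favorite with member $1$.
\end{proof}

\begin{lemma}\label{harnack}
Let $p\ne q$ and $\delta>0$. There is a neighborhood of $p$ such that, for each $x$ in it and each $f\in\F$,
$$
|A_f(q,x)-A_f(q,p)|\le\delta A_f(q,p).
$$
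Consequently, on a connected set not containing $q$, the function $A_f(q,\cdot)$ is either identically zero or everywhere positive.
\end{lemma}

\begin{proof}
Choose $\eta\in(0,1/2)$ such that $k=(1-\eta)/(2\eta)\ge1/\delta$. Give weight $\eta$ to $q$, and weight $(1-\eta)/2$ to each of $p$ and $x$. As $x\to p$, uniformly on $\F$,
$$
u_p(f),\,u_x(f)\to\eta\,[f(p)-f(q)],\qquad u_q(f)\to-(1-\eta)[f(p)-f(q)].
$$
The gap $f(p)-f(q)$ is not constant on $\F$. So, for $x$ near $p$, member $q$ shares a favorite with neither $p$ nor $x$. By Lemma \ref{three}, $p$ and $x$ have a common favorite $g$.

Budget balance gives $-u_q=k(u_p+u_x)$. Hence $g$ maximizes both $u_p-u_q$ and $u_x-u_q$. Let $\rho_p=u_p(g)-u_p(f)\ge0$ and $\rho_x=u_x(g)-u_x(f)\ge0$. Then
$$
A_f(q,p)=\rho_p+k(\rho_p+\rho_x),\qquad A_f(q,x)=\rho_x+k(\rho_p+\rho_x).
$$
These differ by at most $\rho_p+\rho_x\le A_f(q,p)/k$. Finally, the inequality shows that the zero set of $A_f(q,\cdot)$ is open in $S\setminus\{q\}$, and it is closed by continuity.
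\end{proof}

The next lemma is the central step.

\begin{lemma}\label{monotone}
$S$ is a real tree.
\end{lemma}

\begin{proof}
Take an oriented arc and identify it with $[0,1]$. Choose $f\in\F$ with $A_f(0,1)=0$. By Lemma \ref{harnack}, $A_f(0,\cdot)$ vanishes on the arc. For $g\in\F$, let $\tau_g=A_g(0,\cdot)$. On the arc, $\tau_g$ equals $f-g$ plus a constant. By Lemma \ref{tree}, it suffices to show that each $\tau_g$ is nondecreasing.

The set $\mathcal T=\{\tau_g:g\in\F\}$ is convex and contains the zero function. Its elements vanish at $0$ and take values in some interval $[0,M]$. By Lemma \ref{harnack}, its nonzero elements are positive on $(0,1]$. In a society on the arc, the \textit{gain} of $x$ when $f$ is replaced by $g$ is $\bar\tau_g-\tau_g(x)$. We may thus treat $\mathcal T$ as the set of alternatives. We say that $x$ \textit{gains} or \textit{loses} from $\tau$ if this quantity is strictly positive or strictly negative.

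Suppose, by contradiction, that $\tau(p')<\tau(q)$ for some $\tau\in\mathcal T$ and some $0<q<p'$.

\medskip
\noindent\textbf{Step 1: a society.} For $x\in(0,1]$, let
$$
\kappa(x)=\inf\{\tau(x)/\tau(q):\tau\in\mathcal T,\ \tau\neq0\}.
$$
By Lemma \ref{harnack}, $\kappa$ is continuous, and $\kappa(q)=1>\kappa(p')$. Fix $\kappa_0$ with $\max\{1/2,\kappa(p')\}<\kappa_0<1$. Let $p$ be the first point beyond $q$ where $\kappa=\kappa_0$. Then $\kappa>\kappa_0$ on $[q,p)$.

Choose $g^*\in\F$ with $A_{g^*}(p,0)=0$, and write $\tau^*=\tau_{g^*}$. Note that $A_f(p,0)=2d(0,p)>0$. By Lemma \ref{harnack}, for each $t\in[0,p)$,
$$
\tau^*(p)-\tau^*(t)=A_f(p,t)-A_{g^*}(p,t)=A_f(p,t)>0.
$$
So we can choose $\eta\in(0,1/2)$ with $(1-\eta)\tau^*(p)>\max_{[0,q]}\tau^*$.

Consider the society with members $0<q<a<p$ and weights
$$
w_0=\eta(1-\kappa_0),\qquad w_q=\eta\kappa_0,\qquad w_a=\tfrac12-w_q,\qquad w_p=\tfrac12-w_0.
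$$
We take $a$ so close to $p$ that
\begin{align}
&\text{each } t\in[0,q]\text{ gains from }\tau^*,\label{bribe}\\
&\max\{\tau(a),\tau(p)\}\le(1+w_0)\min\{\tau(a),\tau(p)\}\quad\text{for each }\tau\in\mathcal T.\label{close}
\end{align}
This is possible by the choice of $\eta$ and by Lemma \ref{harnack}. The coalitions $\{0,p\}$ and $\{q,a\}$ have weight $1/2$. The coalitions $\{a,p\}$ and $\{q,p\}$ have weight above $1/2$, the latter because $\kappa_0>1/2$. Moreover,
\begin{equation}\label{mean}
\bar\tau=\eta\kappa_0\tau(q)+w_a\tau(a)+w_p\tau(p),\qquad \eta+w_a+w_p=1.
\end{equation}
In particular, member $0$ gains from each $\tau\ne0$.

\medskip
\noindent\textbf{Step 2: preferences.} We make three observations.

(i) \textit{Member $p$ gains from some $\tau_1\in\mathcal T$.} By (\ref{mean}), each $\tau\neq0$ satisfies $\bar\tau/\tau(q)\ge\kappa_0+w_a(\kappa(a)-\kappa_0)$, whereas $\tau(p)/\tau(q)$ can be arbitrarily close to $\kappa_0$.

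(ii) \textit{There is $c>0$ such that $\tau(a)-\bar\tau\ge c\bar\tau$ whenever $p$ does not lose from $\tau$.} Indeed, if $\tau(p)\le\bar\tau$, then (\ref{mean}) gives
$$
(\eta+w_a)\bar\tau\le\eta\kappa_0\tau(q)+w_a\tau(a)\le\Big(\eta\frac{\kappa_0}{\kappa(a)}+w_a\Big)\tau(a),
$$
and $\kappa_0<\kappa(a)$.

(iii) \textit{If $\tau\ne0$ and at least one of $a$ and $p$ does not lose from $\tau$, then $q$ loses.} Otherwise, by (\ref{close}), the values $\tau(q)$, $\tau(a)$ and $\tau(p)$ are all at most $(1+w_0)\bar\tau$. Then $\bar\tau\le(1-w_0)(1+w_0)\bar\tau$, which is impossible.

\medskip
\noindent\textbf{Step 3: nonzero winners.} We claim that there is $c'>0$ such that, for each $t\in[0,q]$ and each $t$-winner $\tau\neq0$,
\begin{equation}\label{claim}
\tau(t)\le\bar\tau\qquad\text{and}\qquad\bar\tau-\tau(p)\ge c'\bar\tau.
\end{equation}
Suppose that $p$ loses from $\tau$. By (iii), $a$ or $q$ loses too, and a majority prefers $0$ to $\tau$. So $p$ does not lose. By (ii) and (iii), $a$ and $q$ both lose. They have weight $1/2$, so $t$ does not lose. This is the first inequality.

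Let $G\ge0$ be the gain of $p$ from $\tau$, and $L\ge c\bar\tau$ the loss of $a$. Let $G_1>0$ and $L_1>0$ be the same quantities for $\tau_1$. If $G/G_1<\lambda<\min\{1,L/L_1\}$ for some $\lambda$, then $a$ and $p$ both strictly prefer $\lambda\tau_1$ to $\tau$. As they are a majority, there is no such $\lambda$. Hence
$$
G\ge G_1\min\{1,L/L_1\}\ge G_1\min\{1/M,\,c/L_1\}\,\bar\tau,
$$
which proves the claim.

\medskip
\noindent\textbf{Step 4: moving the casting vote.} Let $E$ be the set of $t\in[0,q]$ for which the zero function is a $t$-winner. It is closed, because a strict preference of $t$ persists at nearby points. By (\ref{claim}) and (iii), no $\tau\ne0$ is a $q$-winner. So $q\in E$ by Lemma \ref{casting}. On the other hand $0\notin E$, because $0$ and $p$ gain from $\tau_1$. Hence $t_0=\min E$ exists and is positive.

Let $\lambda=c'/(2M)$, and let $\gamma>0$ be the gain of $t_0$ from $\tau^*$, given by (\ref{bribe}). By Lemma \ref{harnack}, we can choose $t<t_0$ so close to $t_0$ that $\tau(t_0)\le(1+\lambda\gamma/2)\,\tau(t)$ for all $\tau\in\mathcal T$. As $t\notin E$, Lemma \ref{casting} provides a $t$-winner $\tau\ne0$. Consider
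$$
\sigma=\frac{\tau+\lambda\bar\tau\,\tau^*}{1+\lambda\bar\tau}\in\mathcal T.
$$
By (\ref{claim}), the gains of $p$ and $t_0$ from $\sigma$, multiplied by $1+\lambda\bar\tau$, are at least
$$
c'\bar\tau-\lambda\bar\tau M>0\qquad\text{and}\qquad-\tfrac12\lambda\gamma\bar\tau+\lambda\bar\tau\gamma>0,
$$
respectively. Member $0$ also gains, and $\{0,p\}$ has weight $1/2$. This contradicts $t_0\in E$.
\end{proof}

\begin{lemma}\label{limited}
$\F$ satisfies limited advantage.
\end{lemma}

\begin{proof}
We use induction on $k$, the case $k=1$ being trivial. Let $x_1,\dots,x_k$, with $k\ge2$, lie in distinct branches at $p$. Write $\theta_j(f)=\theta_f(p,x_j)$ and $\Sigma(f)=\sum_j\theta_j(f)$. Suppose that $\Sigma(g)>1$ for some $g\in\F$.

For each $j$, choose $e^j\in\F$ with $A_{e^j}(x_j,p)=0$, so that $\theta_j(e^j)=1$. For $i\ne j$, the segment $[p,x_i]$ avoids $x_j$. Lemma \ref{harnack} gives $A_{e^j}(x_j,x_i)=0$, and (\ref{add}) gives $\theta_i(e^j)=0$. By convexity, each point of the unit simplex equals $(\theta_j(f))_j$ for some $f\in\F$.

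Give $x_j$ the weight $w_j=c/(2d(p,x_j))$, and give $p$ the weight $1-W$, where $W=\sum_jw_j$. Choose $c>0$ so that $1/2<W<1$ and $W-w_j<1/2$ for all $j$. Then $\{x_1,\dots,x_k\}$ is a majority, and so is each pair $\{p,x_j\}$. We have $f(x_j)-f(p)=D(x_j,p)-c\,\theta_j(f)/w_j$. So, up to terms that do not depend on $f$,
$$
u_p=c\,\Sigma,\qquad u_{x_j}=c\,(\Sigma-\theta_j/w_j).
$$
Let $f$ be a winner, and evaluate $\theta_j$ and $\Sigma$ at $f$. We distinguish two cases.

\textbf{Case $\Sigma>1$}. By the induction hypothesis, $\theta_j\ge\Sigma-1$ for each $j$. So the numbers $\theta_j'=\theta_j-(w_j/W)(\Sigma-1)$ form a point of the unit simplex. A schedule with these relative advantages gives each $x_j$ the gain $c(\Sigma-1)(1/W-1)>0$. It beats $f$, a contradiction.

\textbf{Case $\Sigma\le1$}. Let $j$ maximize $\theta_j$, and take $i\ne j$. Replacing $f$ by $e^i$ gives $p$ the gain $c(1-\Sigma)\ge0$, and gives $x_j$ the gain $c(1-\Sigma+\theta_j/w_j)>0$. For small $\varepsilon>0$, both strictly prefer $(1-\varepsilon)e^i+\varepsilon g$ to $f$, again a contradiction.
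\end{proof}

We can now prove the theorem. Lemmas \ref{monotone} and \ref{limited} show that (a) implies (c), and (b) clearly implies (a).

\medskip
\noindent\textbf{(d) implies (c).} Apply (d) to $p,x_1,\dots,x_k$. By (\ref{base}),
$$
\theta_f(p,x_j)=\sum_r\nu_r\,\frac{d(p,x_j)+d(p,r)-d(x_j,r)}{2d(p,x_j)}.
$$
The fraction is at most one, and it is zero unless $r$ lies in the branch of $x_j$. Summing over $j$ gives limited advantage.

\medskip
\noindent\textbf{(c) implies (d).} Let $V$ be the vertex set of the tree spanned by the given types, and let $f\in\F$. For $v\in V$, set
\begin{equation}\label{nu}
\nu_v=1-\sum_{v'\text{ adjacent to }v}\theta_f(v,v').
\end{equation}
Limited advantage gives $\nu_v\ge0$. The two relative advantages on an edge add up to one, and there are $|V|-1$ edges, so $\sum_v\nu_v=1$. Take an edge $vv'$, and let $V'$ be the set of vertices on the side of $v'$. The same count gives
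$$
\sum_{r\in V'}\nu_r=|V'|-(|V'|-1)-\theta_f(v',v)=\theta_f(v,v').
$$
Hence $\phi=\sum_r\nu_r\,d(\cdot,r)$ satisfies $\phi(v)-\phi(v')=d(v,v')\,(2\theta_f(v,v')-1)$. By (\ref{base}), this equals $(f-b)(v)-(f-b)(v')$. So $f-b-\phi$ is constant on $V$.

\medskip
\noindent\textbf{(c) implies (b) and the last statement.} If all agents lie at one point, they are indifferent among all schedules. Otherwise, let $V$ be the vertex set of the tree they span. For $x,r\in V$, let
$$
U_x(r)=d(x,r)-\frac1n\sum_id(x_i,r).
$$
By the representation just obtained, $u_x(f)\le u_x(b)+\max_{r\in V}U_x(r)$ for all $f\in\F$ and $x\in V$.

Moving $r$ along an edge away from $m$ raises $d(m,r)$ by the length of the edge, and raises the mean distance by no more. So the leaf $r^*$ maximizes $U_m$ over all of $V$. Let $v$ be its only neighbor, and choose $f^*\in\F$ with $\theta_{f^*}(r^*,v)=0$. By (\ref{nu}), $\nu_{r^*}=1$, so $f^*$ equals $b+d(\cdot,r^*)$ on $V$ up to a constant.

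If $x\in V$ lies outside the branch at $m$ that contains $r^*$, then for each $r\in V$,
$$
U_x(r)\le d(x,m)+U_m(r)\le d(x,m)+U_m(r^*)=U_x(r^*).
$$
So $f^*$ is a favorite of $x$. As $m$ is a median, this covers at least half of the agents. \qed

\subsection*{Proof of Theorem \ref{acyclic}}

It is clear that (a) implies (b).

Assume (b), and suppose that $f-g$ is not monotone along some arc. Exchanging $f$ and $g$ if necessary, there is a subarc with endpoints $p\ne q$ such that $f-g$ takes the same value at $p$ and $q$, and larger values in between. As $d(p,q)>0$, some $h\in\F$ has $h(p)-h(q)\ne f(p)-f(q)$.

For a schedule $e$, let $v_t(e)=e(t)-\frac12[e(p)+e(q)]$. The quantity $v_t(h)-\frac12[v_t(f)+v_t(g)]$ has opposite signs at $t=p$ and $t=q$. So it vanishes at some $t$ in between, where $v_t(f)>v_t(h)>v_t(g)$. Give $t$ a small rational weight $\varepsilon$, and give $p$ and $q$ the weight $(1-\varepsilon)/2$ each. Then
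$$
u_t=(1-\varepsilon)v_t,\qquad u_p=v_p-\varepsilon v_t,\qquad u_q=-v_p-\varepsilon v_t.
$$
As $v_p(f)=v_p(g)$, both $p$ and $q$ prefer $g$ to $f$. For small $\varepsilon$, one of them ranks $h$ first among the three schedules, and the other ranks it last. So $g$ beats $f$, $f$ beats $h$, and $h$ beats $g$, contradicting (b).

Hence all differences are monotone along all arcs. On an arc from $p$ to $q$, a schedule that maximizes $f(q)-f(p)$ then satisfies the hypothesis of Lemma \ref{tree}(i). This proves (c).

Assume (c), and let $m$ be a median of a problem in which $g$ beats $f$. The set of points that strictly prefer $g$ to $f$ contains more than half of the agents, and it contains the segment between any two of its points. If it missed $m$, it would lie in a single branch at $m$, which is impossible. So $u_m(g)>u_m(f)$. This gives (a) and the last statement. \qed

\subsection*{Proof of Theorem \ref{smooth}}

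By continuity, it suffices to consider a type $x$ in the interior of $X$. Suppose that the compact set $K=\{\nabla f(x):f\in\F\}$ is not contained in a line. For a unit vector $w$, define the \textit{depth} of $\lambda\in K$ as $h(\lambda)=\max_{\lambda'\in K}w\cdot(\lambda'-\lambda)$, and let $H$ be the largest depth. There is $H_0>0$ such that $H\ge H_0$ for all $w$. Call $w$ \textit{regular} if a single point $\lambda^0\in K$ has depth zero. Regular vectors are dense, as the support function of $K$ is differentiable almost everywhere.

We claim that, for some regular $w$, there are $\lambda^1,\lambda^2\in K$ such that $\lambda^0,\lambda^1,\lambda^2$ are not collinear and $h(\lambda^1)<h(\lambda^2)/2$. Suppose not, and fix a regular $w$. Each point of $K$ off the line joining $\lambda^0$ to a deepest point has depth at least $H/2$. There is such a point, so each point of $K$ on that line, other than $\lambda^0$, has depth at least $H/4$. Thus $\lambda^0$ leads all other points by at least $H_0/4$. Regular vectors closer than $H_0/(4\operatorname{diam}K)$ therefore share the same $\lambda^0$. By density, one point maximizes every linear function on $K$, which is absurd.

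Fix $w,\lambda^1,\lambda^2$ as in the claim. Complete $h$ to affine coordinates $(s,h)$ with $s(\lambda^0)=s(\lambda^2)=0$, and let $0<\varepsilon<|s(\lambda^1)|/(2H)$. Consider three voters on $K$ with utilities $\varepsilon h+s$, $\varepsilon h-s$ and $-2\varepsilon h$. Two of them strictly approve a move $(\Delta s,\Delta h)$ if $|\Delta s|<\varepsilon\Delta h$, or if $\Delta h<0$ and $|\Delta s|>\varepsilon|\Delta h|$. Hence each point $(s,h)$ of $K$ is beaten:
\begin{itemize}
\item by $\lambda^0$, if $|s|>\varepsilon h$;
\item by $\lambda^1$, if $|s|\le\varepsilon h$ and $h>h(\lambda^1)$;
\item by $\lambda^2$, if $|s|\le\varepsilon h$ and $h\le h(\lambda^1)$.
\end{itemize}
As $K$ is compact, the two approving voters can be taken to gain at least some fixed $\gamma>0$.

The gradients $v_1,v_2,v_3$ of the three utilities add up to zero. In the problem with types $x+tv_i$, for small $t>0$, agent $i$ ranks schedules by
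$$
f(x+tv_i)-\tfrac13\sum_jf(x+tv_j)=t\,v_i\cdot\nabla f(x)+o(t).
$$
The error is uniform in $f$, because the gradients are equicontinuous. So, for small $t$, this problem has no majority winner. \qed

\subsection*{Proof of Proposition \ref{needs}}

Suppose first that $\F$ is smooth. By Theorem \ref{smooth}, the gradient of each difference $f-g$ is everywhere parallel to that of $\ell$. The level sets of $\ell$ in $X$ are convex, so $f-g$ is constant on each of them.

Suppose now that $\F$ is convex or acyclic, so that $S$ is a real tree. It suffices to show that $\ell(x)=\ell(x')$ implies $d(x,x')=0$. Otherwise, let $c$ be an interior point of the segment $[x,x']$ of $S$. Take $v\in\R\times\R_+$ with $\ell(v)\neq0$, small enough that $x+v$ and $x'+v$ lie in the same branches at $c$ as $x$ and $x'$, respectively. Consider the straight lines in $X$ from $x$ to $x'$ and from $x+v$ to $x'+v$. Their images in $S$ are connected and meet two branches at $c$, so both contain $c$. But $\ell$, being a difference of two schedules, is a function on $S$, and it takes different constant values on the two images. This is a contradiction.

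Statements (a) and (b) are the cases $\ell=y$ and $\ell=y-z$, and (c) follows from (a). \qed

\subsection*{Proof of Proposition \ref{two}}

Suppose that the representation holds, and let $\bar\iota$ be the mean index in a problem. By Jensen's inequality, an agent of type $x$ gains at most
$$
\varphi_f(\iota(x))-\varphi_f(\bar\iota)\le\max\{0,\iota(x)-\bar\iota\}
$$
when $f_0$ is replaced by $f$. The bound is attained by $f_1$ if $\iota(x)\ge\bar\iota$, and by $f_0$ if $\iota(x)\le\bar\iota$. This proves the last statement, and hence the existence of an equilibrium.

Conversely, suppose that $\F$ has an equilibrium, so that Theorem \ref{convex}(c) holds. Suppose that $x_1,x_2,x_3$ lie in distinct branches at some point $p$. For $i=1,2$, choose $f^i\in\F$ with $\theta_{f^i}(p,x_i)=1$. By limited advantage, $\theta_{f^1}(p,x_2)=0$, so $f^1\ne f^2$. For the same reason, $\theta_{f^1}(p,\cdot)=\theta_{f^2}(p,\cdot)=0$ on the branch of $x_3$. Then $f^1-f^2$ is constant on a nonempty open set of types, which is excluded. So $S$ is isometric to an interval. If it is a point, $\F$ is a singleton and we are done. Otherwise, orient it.

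For $x<x'$, the set $\{f\in\F:\theta_f(x',x)=1\}$ is nonempty and closed. By (\ref{add}), it shrinks as $[x,x']$ grows. By compactness, some $f_1$ belongs to all these sets. Likewise, some $f_0$ has $\theta_{f_0}(x',x)=0$ for all $x<x'$. Then, for $x<x'$ and $f\in\F$,
$$
\iota(x')-\iota(x)=2d(x,x'),\qquad (f-f_0)(x')-(f-f_0)(x)=2d(x,x')\,\theta_f(x',x).
$$
So $f-f_0=\varphi_f\circ\iota$, where the slope of $\varphi_f$ between $\iota(x)$ and $\iota(x')$ is $\theta_f(x',x)\in[0,1]$. For $x<p<x'$, limited advantage reads $\theta_f(p,x)\le\theta_f(x',p)$. This says that $\varphi_f$ is convex. \qed

\subsection*{Proof of Proposition \ref{progressive}}

Let $(f_0,\iota)=(0,y)$ in case (a), and $(f_0,\iota)=(z,y-z)$ in case (b). In both cases $f_0+\iota$ is laissez faire. If $f=f_0+\varphi_f\circ\iota$, then $\varphi_f$ has slopes in $[0,1]$ by the assumption on marginal rates, and the tax is $\iota-\varphi_f\circ\iota$.

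If all taxes are concave functions of $\iota$, then each $f$ has this form with $\varphi_f$ convex. The first paragraph of the previous proof gives an equilibrium.

Conversely, if $\F$ has an equilibrium, each $f$ has this form by Proposition \ref{needs}. The slopes $0$ and $1$ are attained by $f_0$ and by laissez faire. Hence $2d(x,x')=|\iota(x)-\iota(x')|$, and the slope of $\varphi_f$ between $\iota(x)$ and $\iota(x')>\iota(x)$ is $\theta_f(x',x)$. By Theorem \ref{convex}, limited advantage holds, and it makes each $\varphi_f$ convex as above. So each tax is concave in $\iota$. \qed

\begin{thebibliography}{99}

\bibitem{BB} Berliant, M., Boyer, P.C., (2022) Politics and income taxes: progress and progressivity. CESifo Working Paper 10041.

\bibitem{BBP} Bierbrauer, F.J., Boyer, P.C., Peichl, A., (2021) Politically feasible reforms of nonlinear tax systems. American Economic Review 111, 153-191.

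\bibitem{CCL} Chen, Y.-C., Chu, C.Y.C., Liang, M.-Y., (2026) Wealth-based majority rule and modular median mechanisms. arXiv:2612.41790.

\bibitem{CPS} Clearwater, A., Puppe, C., Slinko, A., (2014) The single-crossing property on a tree. arXiv:1410.2272.

\bibitem{DH} De Donder, P., Hindriks, J., (2004) Majority support for progressive income taxation with corner preferences. Public Choice 118, 437-449.

\bibitem{De} Demange, G., (2012) Majority relation and median representative ordering. SERIEs 3, 95-109.

\bibitem{Ev} Evans, S.N., (2008) Probability and Real Trees. Lecture Notes in Mathematics 1920. Springer, Berlin.

\bibitem{Ga} Gans (2026) Preprint, arXiv:2611.38030v1, as reported in Chen et al.\ (2026).

\bibitem{GS} Gans, J., Smart, M., (1996) Majority voting with single-crossing preferences. Journal of Public Economics 59, 219-237.

\bibitem{Ha} Hamada, K., (1973) A simple majority rule on the distribution of income. Journal of Economic Theory 6, 243-264.

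\bibitem{Hi} Hindriks, J., (2001) Is there a demand for income tax progressivity? Economics Letters 73, 43-50.

\bibitem{La} Labb\'{e}, M., (1990) Location of an obnoxious facility on a network: a voting approach. Networks 20, 197-207.

\bibitem{MO} Marhuenda, F., Ortu\~{n}o-Ort\'{\i}n, I., (1995) Popular support for progressive taxation. Economics Letters 48, 319-324.

\bibitem{MM} Mart\'{\i}nez, R., Moreno-Ternero, J.D., (2024) Redistribution with needs. arXiv:2402.02802.

\bibitem{Pl} Plott, C.R., (1967) A notion of equilibrium and its possibility under majority rule. American Economic Review 57, 787-806.

\bibitem{PS} Puppe, C., Slinko, A., (2019) Condorcet domains, median graphs and the single-crossing property. Economic Theory 67, 285-318.

\bibitem{Rob} Roberts, K., (1977) Voting over income tax schedules. Journal of Public Economics 8, 329-340.

\bibitem{Rom} Romer, T., (1975) Individual welfare, majority voting, and the properties of a linear income tax. Journal of Public Economics 4, 163-186.

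\bibitem{Wi} Willard, S., (1970) General Topology. Addison-Wesley, Reading, Massachusetts.

\bibitem{Ze} Zeckhauser, R., (1969) Majority rule with lotteries on alternatives. Quarterly Journal of Economics 83, 696-703.

\end{thebibliography}
\end{document}
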